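\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of the Tracy-Widom Law for F Type Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ and $Y$ be $p\times n$ and $p\times m$ matrices with independent,
standardized, real or complex entries having bounded moments. Han, Pan and
Zhang proved that the largest root of $\det(\lambda YY^*-XX^*)=0$ has
Tracy-Widom fluctuations when $p,m,n$ grow proportionally. We deduce their
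theorem from Johnstone's Gaussian result by replacing the rows of $(X,Y)$ one
at a time. The proof uses no local law, no rigidity of eigenvalues and no
earlier universality theorem. It treats invertible and singular $YY^*$
together and needs no condition on third moments.

\medskip
{\small\bf KEY WORDS}: Tracy-Widom distribution, largest root, F matrix,
inertia, Lindeberg replacement.
\end{abstract}

\section{Introduction}

Roy's test in multivariate analysis of variance and the largest root test for
equality of two covariance matrices both rest on the equation
\begin{equation}\label{pencil}
\det(tYY^*-XX^*)=0,
\end{equation}
where $X$ and $Y$ are independent data matrices of sizes $p\times n$ and
$p\times m$. To calibrate these tests in high dimension one needs the limiting
law of the largest root $\ell$ of \eqref{pencil}.

For Gaussian data with $\lim p/m<1$, Johnstone \cite{J08} showed that the limit
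is the Tracy-Widom law \cite{TW94,TW96}, assuming $p$ even in the real case.
Han, Pan and Zhang \cite{HPZ} extended this to general entries, to all $p$, and
to $\lim p/m>1$. Their proof has two parts. For $p<m$ they condition on $Y$ and
combine rigidity of its singular values \cite{PY} with the Tracy-Widom law for
covariance matrices with a general population \cite{BPZ,KY}. For $p>m$ they
prove an anisotropic local law by induction on the scale, then an averaged local
law, a bound on the location of $\ell$, and a Green function comparison theorem.
This second part assumes that the third moments of $X$ match the Gaussian ones.

Later work also starts from a local law. This is so for the extension of Han,
Pan and Yang \cite{HPY}, in which the denominator is invertible, and for the
theorem of Fan and Johnstone \cite{FJ} on real matrices $X^*TX$ with indefinite
$T$, a class containing the matrix in \eqref{pencil}. It is also so for the
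recent proofs for covariance matrices in \cite{CL} and \cite{MFM}, the second of
which uses the loop equation criterion of \cite{BH}.

In this paper we prove the theorem of \cite{HPZ} without a local law. Apart from
a standard moment inequality for quadratic forms, every result that we quote
concerns Gaussian matrices. The passage to general entries is proved in full.

Here is the idea. Put $N=m+n$, $W=N^{-1/2}(X,Y)$ and, for $t>0$,
\begin{equation}\label{H}
H_t=\begin{pmatrix}0&W\\ W^*&D\end{pmatrix},\qquad
D=\diag(I_n,-t^{-1}I_m),\qquad
M_t=-WD^{-1}W^*=\frac{tYY^*-XX^*}{N}.
\end{equation}
Whether $\ell<t$ can be read from the number of negative eigenvalues of $H_t$,
and this does not require $YY^*$ to be invertible. Fix throughout
\[
\eta=N^{-7/10}.
\]
From $\log\det(H_t+\ii\eta)$ and $\log\det(H_t+2\ii\eta)$ we form two
statistics. One, $Q$, is comparable to $\eta^2\|(H_t+\ii\eta)^{-1}\|_F^2$, where
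$\|\cdot\|_F$ is the Frobenius norm. The other, $S$, counts the negative
eigenvalues with error at most $3Q$. We compare expectations of functions of
$(S,Q)$ that vanish for $Q\ge1$. Wherever such a function is nonzero, the
resolvent has Frobenius norm $O(1/\eta)$, and this bound alone gives all that
the replacement needs. Smallness of $Q$ therefore has to be checked only for
Gaussian data, where it comes from one integration by parts. Since $S$ counts
over a whole half-line, outliers need no separate treatment.

Several ingredients are borrowed. Comparison of smoothed counts just below the
scale $N^{-2/3}$ is due to Erd\H{o}s, Yau and Yin \cite{EYY}. Replacement of
whole vectors with two matching moments is the method of Pillai and Yin
\cite{PY}, and Lemma \ref{row} is a variant of their computation. Tao and Vu
\cite{TV} put cutoffs on sums of inverse squared eigenvalue distances into the
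test function. Those three papers use local laws as well. Block matrices like
$H_t$ are standard, see \cite{KY}. Lemma \ref{loop} uses the loop equation
\cite{Joh} in the moment form of Bourgade, Mody and Pain \cite{BMP}. What we add
is the observation that the cutoff can take the place of the local law.

Section 2 states the theorem and the results we quote. Section 3 deals with
Gaussian entries and Section 4 with general entries.

\section{The main results}

\begin{cond}\label{c1}
The entries of $X$ and $Y$ are jointly independent, and are all real
($\beta=1$) or all complex ($\beta=2$). Each entry $\zeta$ satisfies
$\E\zeta=0$, $\E|\zeta|^2=1$ and $\E|\zeta|^r\le C_r$ for every $r$, with fixed
constants $C_r$. If $\beta=2$ then also $\E\zeta^2=0$.
\end{cond}

\begin{cond}\label{c2}
As $p\to\infty$, we have $p/m\to d_1\in(0,\infty)$, $p/n\to d_2\in(0,\infty)$
and $\lim p/N<1$.
\end{cond}

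We keep the normalization of \cite{HPZ}. Let $\breve m=\max\{m,p\}$,
$\breve n=\min\{n,N-p\}$ and $\breve p=\min\{m,p\}$, so that
$\breve m+\breve n=N$. Write $k=\min\{\breve p,\breve n\}$ and
$k'=\max\{\breve p,\breve n\}$, and define $\gamma,\psi\in(0,\pi)$, $\mu$ and
$\sigma$ by
\begin{gather}
\sin^2\frac\gamma2=\frac{k-1/2}{N-1},\qquad
\sin^2\frac\psi2=\frac{k'-1/2}{N-1},\label{angles}\\
\mu=\tan^2\frac{\gamma+\psi}2,\qquad
\sigma^3=\frac{16\,\mu^3}{(N-1)^2\sin\gamma\,\sin\psi\,\sin^2(\gamma+\psi)}.
\end{gather}
Set $A_p=YY^*/\breve m$ and $B_p=XX^*/\breve n$, and let $\lambda_1$ be the
largest root of $\det(\lambda A_p-B_p)=0$. Thus
$\ell=(\breve n/\breve m)\lambda_1$. To cover degenerate samples, ``largest
root'' means the supremum of the real roots, possibly $\pm\infty$. Let $F_\beta$
be the Tracy-Widom distribution function of type $\beta$.

\begin{thm}\label{main}
Assume Conditions \ref{c1} and \ref{c2}, and that either $d_1<1$ or $d_1>1$.
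Then for every $s\in\R$,
\begin{equation}\label{TW}
\lim_{p\to\infty}
\PP\Big(\frac{(\breve n/\breve m)\lambda_1-\mu}{\sigma}\le s\Big)=F_\beta(s).
\end{equation}
\end{thm}

\begin{rmk}
This contains both parts of Theorem 2.1 of \cite{HPZ} and the complex version in
Remark 1 there, without the moment matching assumed in part (ii). We refer to
the arXiv version of June 2015, which also gives an application to testing and
simulations.
\end{rmk}

The proof uses the following four known results. In the first three, $X$ and $Y$
are standard real or complex Gaussian.

\begin{itemize}
\item[(a)] (\cite[Theorems 1 and 2]{J08}.) The limit \eqref{TW} holds under
Condition \ref{c2} if $d_1<1$, $p\le n$ and, for $\beta=1$, $p$ is even.
Johnstone states this for $\log\ell$ with center $\log\mu$ and scale
$\sigma/\mu$, which is equivalent. For $\beta=2$ his center differs from this by
$O(1/N)$ and his scale by a factor $1+o(1)$, which does not affect the limit.

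\item[(b)] (\cite[p.~112]{Mu}, \cite{Ja}; see \cite[(7) and (10)]{J08}.) If
$p\le\min\{m,n\}$, the eigenvalues of $(XX^*+YY^*)^{-1}XX^*$ have density on
$(0,1)^p$ proportional to
\[
\prod_j\theta_j^{\beta(n-p+1)/2-1}(1-\theta_j)^{\beta(m-p+1)/2-1}
\prod_{i<j}|\theta_i-\theta_j|^\beta .
\]

\item[(c)] (\cite[Theorem 5.11]{BS}.) If $p/N\to d\in(0,1)$, the least
eigenvalue of $WW^*$ tends to $(1-\sqrt d)^2$ in probability.

\item[(d)] (\cite[Lemma B.26]{BS}.) If the vector $\zeta$ has independent
entries as in Condition \ref{c1}, then for each deterministic matrix $T$ and
each $r\ge2$,
\[
\E|\zeta^*T\zeta-\tr T|^r\le C_r'\|T\|_F^r .
\]
\end{itemize}

From now on $p$ is large, and $c,C$ are positive constants, independent of $p$,
that may change at each occurrence. Both $k$ and $N-k-k'=|m-p|$ are at least
$cN$. Hence $\gamma$, $\psi$ and $\gamma+\psi$ lie in $[c,\pi-c]$, so that
$\mu\asymp1$ and $\sigma\asymp N^{-2/3}$. The parameter $t$ always lies in a
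fixed compact subset of $(0,\infty)$.

\section{Proof of Theorem \ref{main}: Gaussian entries}

In this section $X$ and $Y$ are standard Gaussian. We prove \eqref{TW}, and we
find values of $t$ near $\mu$ at which the resolvent of $H_t$ is not too large.

\subsection{Reduction to Johnstone's theorem}

Let $V=WW^*$, $\Pi=\diag(I_n,0_m)$ and $J=V^{-1/2}W\Pi W^*V^{-1/2}$. Then
\begin{equation}\label{MJ}
M_t=(1+t)V^{1/2}(\tau I-J)V^{1/2},\qquad \tau=\frac{t}{1+t}.
\end{equation}
We have $0\le J\le I$, and almost surely $I-J$ has rank $\breve p$. If
$\theta_1\ge\theta_2\ge\cdots$ are the eigenvalues of $J$ in $(0,1)$, then
$\ell=\theta_1/(1-\theta_1)$.

We recall a classical symmetry (compare \cite{Co}). The matrix $P=W^*V^{-1}W$ is
a uniformly distributed projection of rank $p$. The nonzero eigenvalues of $J$
are those of $P\Pi$, and the nonzero eigenvalues of $I-J$ are those of
$P(I-\Pi)$. In either product, making the fixed projection uniform and
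independent of $P$ does not change the law of the spectrum. That law is
therefore symmetric in the two ranks. So the law of $(\theta_j)$ is unchanged by
each of the substitutions
\[
(p,m,n)\mapsto(m,p,N-p),\qquad (p,m,n)\mapsto(n,N-p,p).
\]
Apply the first if $p>m$, and then the second if $\breve p>\breve n$. The result
is the triple $(k,N-k',k')$, which has the same $\mu$ and $\sigma$ and satisfies
$\lim k/(N-k')<1$.

Now (a) gives \eqref{TW}, except for odd $k$ when $\beta=1$. For these we use
the bracketing noted in \cite[Section 2.2]{J08}. For the new triple
$\ell=\max_{u\neq0}|X^*u|^2/|Y^*u|^2$, which cannot decrease when a row is added
to $(X,Y)$ or a column to $X$. So $\ell$ lies stochastically between the largest
roots for the two triples $(k\pm1,N-k',k'\pm1)$. Their centers are
$\mu+O(1/N)$ and their scales are $\sigma(1+o(1))$, and (a) applies to both.
This proves \eqref{TW} for Gaussian entries.

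\subsection{The resolvent near the edge}

\begin{lem}\label{loop}
Let $\kappa=N^{-2/3}$, $\theta_+=\mu/(1+\mu)$ and $z=\theta_++\ii\kappa$. Then
$R=\sum_{j=1}^k|z-\theta_j|^{-2}$ satisfies $\E R\le C\kappa^{-2}$.
\end{lem}

\begin{proof}
By the reduction above and (b), the unordered $\theta_j$ have density
\[
\rho\propto\prod_j\theta_j^{\beta a/2-1}(1-\theta_j)^{\beta b/2-1}
\prod_{i<j}|\theta_i-\theta_j|^\beta,\qquad a=k'-k+1,\quad b=N-k-k'+1.
\]
Put $\omega(x)=x(1-x)$, $h_j=(z-\theta_j)^{-1}$, $U=\sum_jh_j$ and
$\Lambda=\rho^{-1}\sum_j\partial_j\big(\omega(\theta_j)h_j\rho\big)$. Since
$\omega(\theta_j)h_j=\omega(z)h_j+z+\theta_j-1$, we have
\[
\frac{\omega(\theta_i)h_i-\omega(\theta_j)h_j}{\theta_i-\theta_j}
=\omega(z)h_ih_j+1,
\]
and differentiation gives
\begin{equation}\label{Lambda}
\Lambda=\frac\beta2\Big[\omega(z)U^2+\big(a-(a+b)z\big)U+k(a+b+k-1)\Big]
+\sum_j\Big(\omega(\theta_j)-\frac\beta2\omega(z)\Big)h_j^2 .
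\end{equation}
By \eqref{angles}, $2k=N(1-\cos\gamma)+O(1)$ and $2k'=N(1-\cos\psi)+O(1)$. Also
$2\theta_+=1-\cos(\gamma+\psi)$. The three coefficients in the square bracket
are therefore
\[
\tfrac14\sin^2(\gamma+\psi)+O(\kappa),\qquad
-\tfrac N2\sin\gamma\,\sin(\gamma+\psi)+O(N\kappa),\qquad
\tfrac{N^2}4\sin^2\gamma+O(N).
\]
So the bracket is nearly a perfect square. Set
$Z=U\sin(\gamma+\psi)-N\sin\gamma$. Then $|U|\le C(|Z|+N)$ and
$R=|\Im U|/\kappa\le C|Z|/\kappa$. As $\kappa N^2=\kappa^{-2}$, \eqref{Lambda}
becomes
\[
\Lambda=\frac\beta8Z^2+O\big(\kappa|Z|^2+\kappa^{-1}|Z|+\kappa^{-2}\big).
\]
The function $\omega(\theta_j)\rho$ is absolutely continuous in $\theta_j$ and
vanishes at $0$ and $1$. Integration by parts yields
\[
|\E\bar Z^2\Lambda|=\Big|\E\sum_j\omega(\theta_j)h_j\,\partial_j\bar Z^2\Big|
\le C\,\E|Z|\sum_j|h_j|^3\le C\kappa^{-2}\,\E|Z|^2 .
\]
Combine the last two displays and absorb the term $C\kappa\,\E|Z|^4$ to get
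$\E|\kappa Z|^4\le C\,\E(|\kappa Z|^3+|\kappa Z|^2)$. H\"older's inequality
gives $\E|\kappa Z|^4\le C$, and so $\E R\le C\kappa^{-2}$.
\end{proof}

\begin{lem}\label{good}
For fixed $s_1<s_2$ there are deterministic
$t=t_p\in[\mu+s_1\sigma,\mu+s_2\sigma]$ such that
$\eta\|(H_t+\ii\eta)^{-1}\|_F\to0$ in probability.
\end{lem}

\begin{proof}
For each $t$, block inversion and \eqref{MJ} give, almost surely,
\[
H_t^{-1}=\begin{pmatrix}0&0\\0&D^{-1}\end{pmatrix}
+\frac{K(\tau I-J)^{-1}K^*}{1+t},\qquad
K=\begin{pmatrix}V^{-1/2}\\-D^{-1}W^*V^{-1/2}\end{pmatrix}.
\]
Since $\|W^*V^{-1/2}\|=1$, (c) shows that $\|K\|\le C$ with probability tending
to one. On that event
\begin{equation}\label{HS}
\eta^2\|(H_t+\ii\eta)^{-1}\|_F^2\le\eta^2\|H_t^{-1}\|_F^2
\le CN\eta^2+C\sum_{j=1}^k\frac{\eta^2}{(\tau-\theta_j)^2}.
\end{equation}
The first term accounts for $D^{-1}$ and for the eigenvalues $0$ and $1$ of $J$,
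and it tends to zero.

As $t$ varies, $\tau$ covers an interval $\mathcal I$ of length at least
$c\kappa$, contained in $[\theta_+-C_0\kappa,\theta_++C_0\kappa]$ for some
$C_0\ge1$. For every real $\theta$,
\[
\frac1{|\mathcal I|}\int_{\mathcal I}
\min\Big\{1,\frac{\eta^2}{(\tau-\theta)^2}\Big\}\,d\tau
\le\frac{C\eta\kappa}{|z-\theta|^2}.
\]
Indeed, the integral is at most $4\eta$, which suffices if
$|\theta-\theta_+|\le2C_0\kappa$. Otherwise the integrand is at most
$C\eta^2|z-\theta|^{-2}$. By Lemma \ref{loop},
\[
\frac1{|\mathcal I|}\int_{\mathcal I}
\E\min\Big\{1,\sum_j\frac{\eta^2}{(\tau-\theta_j)^2}\Big\}\,d\tau
\le\frac{C\eta}{\kappa}\longrightarrow0 .
\]
Choose $\tau$ at which the integrand is at most its average, and use \eqref{HS}.
\end{proof}

\section{Proof of Theorem \ref{main}: General entries}

\subsection{Counting negative eigenvalues}

This subsection is deterministic. The matrix $H_t$ is congruent to
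$\diag(M_t,D)$, and $m+p-\breve p=\breve m$. So the following two events
coincide:
\begin{align*}
\Omega_t&=\{M_t\text{ is invertible and has exactly $\breve p$ positive
eigenvalues}\}\\
&=\{H_t\text{ is invertible and has exactly $\breve m$ negative eigenvalues}\}.
\end{align*}

\begin{lem}\label{inertia}
If $0<t<t'$, then
$\Omega_t\subset\{\ell<t\}\subset\Omega_t\cup\Omega_{t'}^c$.
\end{lem}

\begin{proof}
Assume $\Omega_t$ and let $s\ge t$. Since $M_s\ge M_t$, the matrix $M_s$ has at
least $\breve p$ positive eigenvalues. If $0\ne u\in\ker Y^*$, then $X^*u\ne0$
because $M_tu\ne0$, and so $u^*M_su<0$. Thus $M_s$ has at least
$\dim\ker Y^*\ge p-\breve p$ negative eigenvalues, and is invertible. Hence
$\ell<t$.

If $\ell<t$, then $M_s$ is invertible for all $s\in[t,t']$. By continuity $M_t$
and $M_{t'}$ have the same inertia, which gives the second inclusion.
\end{proof}

Fix $t$, write $H=H_t$, and let $e_1,\dots,e_{p+N}$ be its eigenvalues, $\nu$ of
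them negative. For real $y\ne0$ put $G(y)=(H+\ii y)^{-1}$. All logarithms are
principal. For $y>0$ let $L(y)=\sum_j\log(e_j+\ii y)$, and define
\begin{equation}\label{SQ}
S=\frac1\pi\Im\big(2L(\eta)-L(2\eta)\big),\qquad
Q=\Re\big(L(2\eta)-L(\eta)\big).
\end{equation}
With $q=\eta^2\|G(\eta)\|_F^2=\sum_j\eta^2/(e_j^2+\eta^2)$, we claim that
\begin{equation}\label{count}
q/2\le Q\le 3q/2,\qquad |S-\nu|\le 3q/2\le3Q .
\end{equation}
Each eigenvalue contributes $\frac12\log(1+3x)$ to $Q$, where $x\in(0,1]$ is its
contribution to $q$. This gives the first claim. Next, $S=\sum_jf(e_j/\eta)$,
where
\[
f(x)=\frac{2\arg(x+\ii)-\arg(x+2\ii)}\pi
=\frac6\pi\int_x^\infty\frac{dy}{(1+y^2)(4+y^2)} .
\]
For $x\ge0$ we have $0\le f(x)=1-f(-x)\le\frac32(1+x^2)^{-1}$, which gives the
second.

Let $H^{(a)}$ be $H$ without its $a$th row and column. Let $G^{(a)}(y)$ be the
corresponding resolvent, with a zero row and column inserted at position $a$.
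The identity $G_{bc}-G^{(a)}_{bc}=G_{ba}G_{ac}/G_{aa}$ shows that $G-G^{(a)}$
has rank one. Its operator norm is at most $2/|y|$, hence so are its Frobenius
and trace norms. For $|y|\ge\eta$, therefore,
\begin{equation}\label{minor}
\|G-G^{(a)}\|_F\le2/\eta,\qquad \sum_b|G_{bb}-G^{(a)}_{bb}|\le2/\eta .
\end{equation}

\subsection{Two lemmas}

The first lemma is our substitute for a local law. Its constants depend on the
laws of the entries only through the bounds $C_r$.

\begin{lem}\label{diag}
Outside an event of probability $O(N^{-2})$ the following holds. If
$\|G(\eta)\|_F\le4/\eta$, then for $y\in\{\pm\eta,\pm2\eta\}$,
\[
\max_{j>p}|G_{jj}(y)|\le C,\qquad
\Big|\frac1N\sum_{j>p}G_{jj}(y)\Big|\ge c .
\]
The same is true with $G^{(i)}$ in place of $G$, for any given $i\le p$.
\end{lem}

\begin{proof}
The last statement is the first with $p-1$ rows. Since $G(-y)=G(y)^*$, we may
take $y>0$. Write $G=G(y)$ and note that $\|G\|_F\le\|G(\eta)\|_F$. Let $Nu$,
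$Nv_1$ and $Nv_2$ be the traces of the diagonal blocks of $G$ of sizes $p$, $n$
and $m$, and put $v=v_1+v_2$. Schur's formula reads
\[
1/G_{aa}=H_{aa}+\ii y-N^{-1}\zeta_a^*\Gamma_a\zeta_a .
\]
For $a\le p$, the vector $\zeta_a^*$ is a row of $(X,Y)$ and $\Gamma_a$ is the
lower right $N\times N$ block of $G^{(a)}$. For $a>p$, the vector $\zeta_a$ is a
column of $(X,Y)$ and $\Gamma_a$ is the upper left $p\times p$ block. In both
cases $\zeta_a$ is independent of $\Gamma_a$. By (d) with $r=60$ and a union
bound, outside an event of probability $O(N^{-2})$ we have, for all $a$ and both
values of $y$,
\[
|\zeta_a^*\Gamma_a\zeta_a-\tr\Gamma_a|\le N^{1/20}\|\Gamma_a\|_F .
\]
If moreover $\|G(\eta)\|_F\le4/\eta$, then \eqref{minor} gives
\begin{equation}\label{schur}
1/G_{ii}=-v+O(N^{-1/4})\quad(i\le p),\qquad
1/G_{jj}=H_{jj}-u+O(N^{-1/4})\quad(j>p).
\end{equation}
By Cauchy--Schwarz, $N^{-1}\sum_a|G_{aa}|\le CN^{-1/2}/\eta=CN^{1/5}$. Multiply
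\eqref{schur} by $G_{aa}/N$ and sum over each block. Up to errors
$O(N^{-1/20})$,
\begin{equation}\label{sce}
-uv=\frac pN,\qquad (1-u)v_1=\frac nN,\qquad -(t^{-1}+u)v_2=\frac mN,\qquad
v_1-t^{-1}v_2=1-\frac pN .
\end{equation}
Here the fourth relation is the sum of the second and third, minus the first.
All four right sides lie in $[c,1]$.

By the fourth relation, one of $|v_1|,|v_2|$ is at least $c$. The second or
third then gives $|u|\le C$, and the first gives $|v|\ge c$.

One of $|1-u|$ and $|t^{-1}+u|$ is at least $1/2$. So one of $v_1,v_2$ is
bounded, and by the fourth relation both are. The second and third relations now
give $|1-u|\ge c$ and $|t^{-1}+u|\ge c$. By \eqref{schur}, $|G_{jj}|\le C$ for
$j>p$.
\end{proof}

The second lemma measures the effect of replacing one random vector.

\begin{lem}\label{row}
Let $T_0,\dots,T_3$ be deterministic Hermitian $N\times N$ matrices with
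\begin{equation}\label{T1}
\|T_r\|_F\le C/\eta,\qquad |(T_r)_{ij}|\le C\eta^{-1/2},\qquad
|(T_r)_{jj}|\le C
\end{equation}
for all $r,i,j$, and
\begin{equation}\label{T2}
\sum_j|(T_r)_{jj}|\le C/\eta\qquad(r=1,2,3).
\end{equation}
Define $x(\zeta)\in\R^4$ by $x_r=N^{-1}(\zeta^*T_r\zeta-\tr T_r)$. Let
$g:\R^4\to\R$ be measurable with $|g|\le C$. Suppose that on $\{|x|\le1/4\}$ it
is smooth, with derivatives up to order four bounded by $C$, and that
$\partial_0^2g(0)=0$. If $\zeta$ and $\zeta'$ each have independent entries as
in Condition \ref{c1}, with the same $\beta$, then
\[
\E g(x(\zeta))-\E g(x(\zeta'))=O(N^{-6/5}).
\]
\end{lem}

\begin{proof}
On all of $\R^4$, $g$ differs from its cubic Taylor polynomial at $0$ by
$O(|x|^4)$. For $|x|>1/4$ this holds because $g$ is bounded. By (d),
$\E|x|^4\le C(N\eta)^{-4}=CN^{-6/5}$. Also $\E x=0$. It remains to compare the
expectations of the monomials of degrees two and three other than $x_0^2$.

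Expand each factor as
$x_r=N^{-1}\sum_{i,j}(T_r)_{ij}(\bar\zeta_i\zeta_j-\delta_{ij})$. A term in
which some index occurs exactly once has mean zero. A term in which every index
occurs exactly twice has the same mean for $\zeta$ and $\zeta'$. Discard both
kinds.

In $x_rx_s$ only the terms with four equal indices remain. As $(r,s)\ne(0,0)$,
\eqref{T1} and \eqref{T2} bound their contribution by
\[
CN^{-2}\sum_j|(T_r)_{jj}(T_s)_{jj}|\le CN^{-2}/\eta=CN^{-13/10}.
\]

In a cubic monomial the remaining terms have at most two distinct indices. Those
with one index contribute $O(N^{-2})$. A term with two indices $i\ne j$ and
three diagonal factors has mean zero, because one centered factor is independent
of the others. Every other term has one, two or three off-diagonal factors. With
$b_{ij}=\max_r|(T_r)_{ij}|$, these contribute at most
\[
CN^{-3}\sum_{i\ne j}(b_{ij}+b_{ij}^3)
\le CN^{-3}\big(N\eta^{-1}+\eta^{-1/2}\eta^{-2}\big)\le CN^{-5/4},
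\]
by \eqref{T1} and Cauchy--Schwarz.
\end{proof}

\subsection{Universality}

Write $\E^0$ and $\PP^0$ for expectation and probability when the entries are
standard Gaussian with the same $\beta$.

\begin{thm}\label{comp}
Let $\Phi:\R^2\to\R$ be smooth, with $\Phi$ and its derivatives up to order four
bounded by $C$. Suppose that $\Phi$ vanishes when its second argument is at
least $1$. Then
\[
\E\Phi(S,Q)-\E^0\Phi(S,Q)=O(N^{-1/5}).
\]
\end{thm}

\begin{proof}
Replace the $p$ rows of $(X,Y)$ by independent Gaussian rows, one at a time. All
intermediate matrices satisfy Condition \ref{c1} with common constants. It
suffices to show that step $i$ changes the expectation by $O(N^{-6/5})$. The two
matrices in this step share the minor $H^{(i)}$, on which we condition. Let
$\zeta^*$ denote the $i$th row of $(X,Y)$ in either of them.

If $\|G^{(i)}(\eta)\|_F>4/\eta$, then $q>4$ by \eqref{minor}. Hence $Q>2$ and
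$\Phi(S,Q)=0$, whatever $\zeta$ is. So assume $\|G^{(i)}(\eta)\|_F\le4/\eta$. At
a cost of $O(N^{-2})$ we may also assume the conclusions of Lemma \ref{diag} for
$G^{(i)}$.

Let $\Gamma(y)$ be the lower right $N\times N$ block of $G^{(i)}(y)$, and put
\[
w(y)=\ii y-N^{-1}\zeta^*\Gamma(y)\zeta,\qquad
\alpha(y)=\ii y-N^{-1}\tr\Gamma(y),\qquad T(y)=-\Gamma(y)/\alpha(y).
\]
For $y>0$ both $w(y)$ and $\alpha(y)$ lie in the open upper half-plane, so
$\log w=\log\alpha+\log(w/\alpha)$. Moreover
$\det(H+\ii y)=w(y)\det(H^{(i)}+\ii y)$. With $L^{(i)}$ the analogue of $L$ for
$H^{(i)}$, it follows that
\begin{equation}\label{logdet}
L(y)=L^{(i)}(y)+\log\alpha(y)+\log\frac{w(y)}{\alpha(y)} .
\end{equation}
Indeed, $L-L^{(i)}-\log w$ is continuous in $y>0$, takes values in
$2\pi\ii\mathbb Z$, and tends to $0$ as $y\to\infty$.

Write $\Re T=(T+T^*)/2$ and $\Im T=(T-T^*)/(2\ii)$, and set
\[
T_0=\Re T(\eta),\quad T_1=\Re T(2\eta)-\Re T(\eta),\quad
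T_2=\Im T(\eta),\quad T_3=\Im T(2\eta).
\]
With $x=x(\zeta)$ as in Lemma \ref{row}, the last term of \eqref{logdet} at
$y=\eta$ and $y=2\eta$ is, respectively,
\[
l_1(x)=\log(1+x_0+\ii x_2),\qquad l_2(x)=\log(1+x_0+x_1+\ii x_3).
\]
By \eqref{SQ}, $\Phi(S,Q)=g(x(\zeta))$, where
\[
g(x)=\Phi\Big(S_0+\frac1\pi\Im\big(2l_1(x)-l_2(x)\big),\;
Q_0+\Re\big(l_2(x)-l_1(x)\big)\Big)
\]
and $S_0,Q_0$ depend only on $H^{(i)}$. Set $g=0$ on the branch cuts, which
$x(\zeta)$ never meets. Then $g$ satisfies the bounds in Lemma \ref{row},
uniformly in $S_0$ and $Q_0$. On the $x_0$ axis near the origin, $l_1=l_2$ is
real, so $g$ is constant there. In particular $\partial_0^2g(0)=0$.

It remains to check \eqref{T1} and \eqref{T2}. Let
$y,y'\in\{\pm\eta,\pm2\eta\}$. We have $\|\Gamma(y)\|_F\le4/\eta$, and
Lemma \ref{diag} gives $|\alpha(y)|\ge c$ and $|\Gamma_{jj}(y)|\le C$. For $j>p$
we also have
\[
\sum_b|G^{(i)}_{jb}(y)|^2=|\Im G^{(i)}_{jj}(y)|/|y|\le C/\eta .
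\]
This proves \eqref{T1}. The resolvent identity and Cauchy--Schwarz give
\[
\sum_j|\Gamma_{jj}(y)-\Gamma_{jj}(y')|
\le|y-y'|\,\|G^{(i)}(y)\|_F\|G^{(i)}(y')\|_F\le C/\eta .
\]
Hence $|\alpha(y)-\alpha(y')|\le C/(N\eta)$, and so
$\sum_j|T_{jj}(y)-T_{jj}(y')|\le C/\eta$. Since $T(y)^*=T(-y)$, each of
$T_1,T_2,T_3$ is a fixed linear combination of differences $T(y)-T(y')$. This
proves \eqref{T2}, and Lemma \ref{row} completes the step.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix a smooth $\phi:\R\to[0,1]$ equal to $1$ on $[-1/3,1/3]$ and to $0$ outside
$(-2/3,2/3)$. If $\phi(10Q)\ne0$, then \eqref{count} gives $|S-\nu|<1/3$ and
$q<1$. The latter implies that $H_t$ is invertible. Therefore
\begin{equation}\label{exact}
\phi(10Q)\,\phi(S-\breve m)=\phi(10Q)\,\mathbf 1_{\Omega_t}.
\end{equation}

Let $t=t_p$ be any sequence given by Lemma \ref{good}. Then
$\E^0\phi(10Q)\to1$ by \eqref{count}, and so $\E\phi(10Q)\to1$ by
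Theorem \ref{comp}. Applying Theorem \ref{comp} to \eqref{exact}, we obtain
\begin{equation}\label{transfer}
\PP(\Omega_t)=\PP^0(\Omega_t)+o(1)=F_\beta\Big(\frac{t-\mu}\sigma\Big)+o(1).
\end{equation}
For the second equality, note that $\Omega_t=\{\ell<t\}$ almost surely for
Gaussian entries, by \eqref{MJ}. Section 3.1 then applies, and the convergence
there is uniform in $s$ because $F_\beta$ is continuous.

Fix $s\in\R$, $\delta>0$ and $s'>s+2\delta$. Choose $t_-$, $t_+$ and $t'$ by
Lemma \ref{good}, with $[s_1,s_2]$ equal to $[s-\delta,s]$,
$[s+\delta,s+2\delta]$ and $[s',s'+1]$ respectively. By Lemma \ref{inertia},
\[
\PP(\Omega_{t_-})\le\PP(\ell\le\mu+s\sigma)
\le\PP(\Omega_{t_+})+1-\PP(\Omega_{t'}).
\]
By \eqref{transfer}, all limit points of the middle term lie between
$F_\beta(s-\delta)$ and $F_\beta(s+2\delta)+1-F_\beta(s')$. Letting $\delta\to0$
and $s'\to\infty$ proves \eqref{TW}.
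\end{proof}

\end{document}
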